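\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Optimal Pruning Width for Well-Conditioned ReLU Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ReLU layer on $\R^n$ has condition number at least $\sqrt2$, and a Gaussian layer comes close to this value with $O(n)$ neurons. We ask whether every well-conditioned layer can be pruned to $O(n)$ of its own neurons without losing information, as a linear map can. Let $N(n,\beta)$ be the least number such that every injective layer with condition number at most $\beta$ has an injective sublayer with at most that many neurons. We prove that $N(n,\sqrt2)=2n$, that $N(n,\beta)$ has order $n^2\beta^2$ for all $\sqrt2<\beta\le 2^{n/10}$, and that $N(n,\infty)$ has order $4^n\sqrt n$. Thus pruning to linear width is guaranteed at the optimal condition number and at no larger value. We also show that preserving all output distances up to a constant factor, rather than only injectivity, costs one more factor of order $\log\beta$.
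\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}\label{sec:setup}
Let $\sigma(t):=\max(0,t)$, applied entrywise. A matrix $A\in\R^{m\times n}$ and a bias $b\in\R^m$ define the ReLU layer
\[
F(x):=\sigma(Ax+b),\qquad x\in\R^n,
\]
whose $m$ coordinates are called neurons. Its optimal Lipschitz constants and its condition number are
\[
\cL:=\inf_{x\ne y}\frac{\|F(x)-F(y)\|}{\|x-y\|},\qquad
\cU:=\sup_{x\ne y}\frac{\|F(x)-F(y)\|}{\|x-y\|},\qquad
\beta_{A,b}:=\frac{\cU}{\cL}.
\]
Xia and Zhou \cite{XZ} proved that $\beta_{A,b}\ge\sqrt2$ for every layer. They also proved that a Gaussian matrix with $m\ge C_\delta n$ rows satisfies $\beta_{A,0}\le\sqrt2+\delta$ with high probability. So a very wide Gaussian layer stays almost optimally conditioned when all but $O(n)$ of its neurons are deleted. \emph{Is this a property of Gaussian weights, or of every well-conditioned layer?}

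For $J\subseteq[m]$, the \emph{sublayer} $F_J$ consists of the neurons indexed by $J$. A \emph{rescaled sublayer} is obtained from $F_J$ by multiplying each neuron by a positive number. For $\sqrt2\le\beta\le\infty$, define
\[
N(n,\beta):=\sup_F\ \min\{|J| : F_J\text{ is injective}\},
\]
where $F$ ranges over the injective layers on $\R^n$, of any width, with $\beta_{A,b}\le\beta$. We consider two questions.
\begin{enumerate}[(i)]
\item How does $N(n,\beta)$ depend on the dimension and on the condition number?
\item How many neurons does a rescaled sublayer need to reproduce all the distances $\|F(x)-F(y)\|$, and hence the condition number, up to a constant factor?
\end{enumerate}

\subsection{Related Works}
For linear maps, both answers are of order $n$, whatever the condition number. An injective matrix has $n$ independent rows. Batson, Spielman and Srivastava \cite{BSS} showed that $O(n/\epsilon^2)$ rescaled rows preserve all distances within a factor $1\pm\epsilon$. For real phase retrieval, where $\sigma(t)$ is replaced by $|t|$, an irredundant system has at most $n(n+1)/2$ vectors \cite{HJLS}. Subsampling for stable phase retrieval is studied in \cite{FG}.

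A ReLU layer is injective exactly when the rows active at each input span $\R^n$, and this requires $m\ge2n$ \cite{PKLDH,HEB}. Freeman and Haider \cite{FH} determined $\cL$ within a factor of two in terms of the active rows. The width at which a Gaussian layer becomes injective is studied in \cite{PKLDH,MBBDN,Xie}. Froese, Grillo and Skutella \cite{FGS} test injectivity in time $(n+1)^n$ times a polynomial, by branching with Helly's theorem.

We have not found Questions (i) and (ii) in the literature, but known methods give some upper bounds. Branching as in \cite{FGS} gives $N(n,\infty)\le n^{O(n)}$. The $\epsilon$-net theorem \cite{HW}, applied with probabilities proportional to the squared row norms, gives
\[
N(n,\beta)\lesssim n^2\beta^2\log(n\beta).
\]
Neither bound turns out to be sharp. The closest extremal problem known to us is Marcus's question on the size of minimal positively $k$-spanning configurations; see \cite{WZ}. That question counts the vectors in each half-space, whereas injectivity depends on their rank.

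\subsection{Our Contributions}
For Question (i), Theorems \ref{thm:opt}, \ref{thm:main} and \ref{thm:infty} give
\[
N(n,\sqrt2)=2n,\qquad
N(n,\beta)\asymp n^2\beta^2\quad(\sqrt2<\beta\le2^{n/10}),\qquad
N(n,\infty)\asymp4^n\sqrt n.
\]
All implied constants are absolute. In particular, for every $\delta>0$ there is a layer with condition number at most $\sqrt2+\delta$ in which no sublayer with fewer than $n^2/4$ neurons is injective. Hence linear-size sparsification fails for ReLU layers, even arbitrarily close to the optimal condition number.

For Question (ii), Theorem \ref{thm:metric} shows that the answer has order $n^2\beta^2\log\beta$ for every $\beta>\sqrt2$.

The upper bound on $N(n,\beta)$ is achieved by random pruning (Theorem \ref{thm:random}). Its proof rests on a counting result of separate interest. Every failure of injectivity has a canonical witness, and a layer of any width has at most $\binom{2n}{n}$ such witnesses (Lemma \ref{lem:witness}). This count is what removes the logarithm from the $\epsilon$-net bound.

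Several ingredients are classical. The count adapts the triangular linear-independence argument for skew set pairs \cite{Frankl}. Comparing the optimal bases of two random samples is the method of Clarkson and Shor \cite{CS}; a related argument gives logarithm-free bounds for random convex hulls in \cite{HLO}. Two of our constructions use Gale's alternating moment curve \cite{Gale}. The logarithm in the lower bound of Theorem \ref{thm:metric} comes from the $\epsilon$-net lower bound of \cite{KMP}.

\subsection{Notations and Definitions}
We write $[m]:=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

The rows of $A$ are $a_1,\dots,a_m$. We assume that they are nonzero, since constant neurons play no role. Put $\ell_i(x):=\ip{a_i}{x}+b_i$. We specify a layer by listing the functions $\ell_i$. Neuron $i$ is \emph{active} at $x$ if $\ell_i(x)\ge0$, and $x$ is \emph{generic} if no $\ell_i$ vanishes at $x$. Define
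\[
M(x):=\sum_{i:\ \ell_i(x)\ge0}a_ia_i^T,\qquad
I(h):=\{i\in[m] : \ip{a_i}{h}\ne0\}.
\]
For generic $x$ and small $h$, we have
\begin{equation}\label{eq:local}
\|F(x+h)-F(x)\|^2=h^TM(x)h.
\end{equation}

A set $C\subseteq[m]$ is a \emph{cover} if at every $x\in\R^n$ some neuron of $C$ is active. A set of linearly independent rows is never a cover. When $b=0$, Gordan's theorem says that $C$ is a cover if and only if its rows satisfy a nontrivial linear relation with nonnegative coefficients.

We also use the elementary inequality
\begin{equation}\label{eq:pair}
\tfrac12(s-t)^2\le(\sigma(s)-\sigma(t))^2+(\sigma(-s)-\sigma(-t))^2\le(s-t)^2.
\end{equation}
It shows that the layer $\pm x_1,\dots,\pm x_n$ has condition number $\sqrt2$; compare \cite{FH}.

\subsection{Organization}
Section \ref{sec:main} states the main theorems and treats $\beta=\sqrt2$. Section \ref{sec:reduce} derives Theorem \ref{thm:main} from a theorem on random sublayers and two constructions. These are proved in Sections \ref{sec:random} and \ref{sec:lower}. Theorems \ref{thm:infty} and \ref{thm:metric} are proved in Sections \ref{sec:infty} and \ref{sec:metric}.

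\section{Main Results}\label{sec:main}

We start with the layers that attain the optimal condition number. They are rigid enough to be pruned like linear maps.

\begin{theorem}\label{thm:opt}
We have $N(n,\sqrt2)=2n$. Moreover, if $\beta_{A,b}=\sqrt2$ and $0<\epsilon<1$, then some rescaled sublayer with at most $2\lceil n/\epsilon^2\rceil$ neurons has condition number at most $\sqrt2\,(1+\epsilon)/(1-\epsilon)$.
\end{theorem}

\begin{proof}
Scale the layer so that $\cU=1$ and $\cL^2=1/2$. Fix a generic point $x$ and a unit vector $z$, and put
\[
g(t):=F(x+tz),\quad s_i:=|\ip{a_i}{z}|,\quad
Q:=\sum_is_i^2,\quad R:=\sum_is_i\ell_i(x).
\]
If $s_i>0$ and $T$ is large, neuron $i$ is active on a subinterval of $[-T,T]$ of length $T+\ell_i(x)/s_i$. Therefore, as $T\to\infty$,
\begin{align*}
2T&\ge\int_{-T}^T\|g'(t)\|^2\,dt=TQ+R,\\
2T^2&\le\|g(T)-g(-T)\|^2=T^2Q+2TR+O(1).
\end{align*}
These inequalities force $Q=2$, and then $R=0$. So the first one is an equality, and $\|g'\|=1$ almost everywhere. By \eqref{eq:local}, $M(x)=I$ at every generic point.

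Let $H$ run over the distinct hyperplanes $\{\ell_i=0\}$, with unit normals $\nu_H$. Let $\omega_H^{\pm}$ be the sum of $\|a_i\|^2$ over the neurons with hyperplane $H$ whose row is a positive multiple of $\pm\nu_H$. Crossing $H$ at a point on no other hyperplane changes $M$ by $\pm(\omega_H^+-\omega_H^-)\nu_H\nu_H^T$. Hence
\[
\omega_H^+=\omega_H^->0\quad\text{for every }H,\qquad
\sum_H\omega_H^+\nu_H\nu_H^T=I.
\]

Given weights $c_H\ge0$, keep one neuron of each orientation for every $H$ with $c_H>0$, and rescale their rows to length $\sqrt{c_H}$. By \eqref{eq:pair}, the resulting layer has condition number at most $\sqrt{2\kappa}$, where $\kappa$ is the ratio of the extreme eigenvalues of $\sum_Hc_H\nu_H\nu_H^T$.

Choosing $n$ independent normals gives an injective sublayer with $2n$ neurons. No injective layer has fewer \cite{HEB}. Finally, the theorem of \cite{BSS} provides weights with at most $\lceil n/\epsilon^2\rceil$ nonzero entries and $\kappa\le(1+\epsilon)^2/(1-\epsilon)^2$.
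\end{proof}

The behavior changes as soon as $\beta$ exceeds $\sqrt2$.

\begin{theorem}\label{thm:main}
For $\sqrt2<\beta\le2^{n/10}$,
\[
\frac{n^2\beta^2}{6400}\le N(n,\beta)\le48\,n^2\beta^2.
\]
The upper bound holds for all $n\ge1$ and all $\beta\ge\sqrt2$.
\end{theorem}
\begin{proof}
See Section \ref{sec:reduce}.
\end{proof}

An exponential restriction on $\beta$ is unavoidable, because $N(n,\beta)$ is bounded in each dimension. Note that $N(n,\infty)$ is also the largest width of an injective layer from which no neuron can be removed without losing injectivity.

\begin{theorem}\label{thm:infty}
For $n\ge4$,
\[
\frac{n-2}{2}\binom{2n-6}{n-3}\le N(n,\infty)\le n\binom{2n}{n}.
\]
In particular, $N(n,\infty)\asymp4^n\sqrt n$.
\end{theorem}
\begin{proof}
See Section \ref{sec:infty}.
\end{proof}

The last theorem answers Question (ii). Here the required width keeps growing with $\beta$.

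\begin{theorem}\label{thm:metric}
There are absolute constants $C,c>0$ with the following properties.
\begin{enumerate}[(a)]
\item Let $\beta_{A,b}\le\beta<\infty$ and $0<\epsilon<1$. There is a rescaled sublayer $\widetilde F$ with at most $C\epsilon^{-2}n^2\beta^2\log\beta$ neurons such that, for all $x,y\in\R^n$,
\begin{equation}\label{eq:metric}
\Big|\,\|\widetilde F(x)-\widetilde F(y)\|^2-\|F(x)-F(y)\|^2\Big|\le\epsilon\,\|F(x)-F(y)\|^2.
\end{equation}
\item Let $n\ge10$ and $\sqrt2<\beta<\infty$. There is a layer with $\beta_{A,0}\le\beta$ such that every rescaled sublayer satisfying \eqref{eq:metric} with $\epsilon=1/2$ has at least $c\,n^2\beta^2\log\beta$ neurons.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:metric}.
\end{proof}

\begin{remark}
The lower bounds in Theorems \ref{thm:main} and \ref{thm:infty} remain valid if the retained neurons may be given new biases. Indeed, our examples have $b=0$, every injective layer has $\cL>0$ by Lemma \ref{lem:basic}, and adding a bias to a bias-free layer cannot increase $\cL$ \cite[proof of Theorem 2.1]{XZ}.
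\end{remark}

\begin{remark}
For fixed $\beta>\sqrt2$, Theorems \ref{thm:main} and \ref{thm:metric} show that order $n^2$ neurons are necessary and sufficient to keep the condition number within a constant factor. We do not determine whether this weaker goal requires the factor $\log\beta$ as $\beta$ grows. We also leave open the optimal dependence on $\epsilon$ and the exact order of $N(n,\beta)$ for finite $\beta>2^{n/10}$.
\end{remark}

\section{Random Sublayers and Proof of Theorem \ref{thm:main}}\label{sec:reduce}

We first collect some known facts, with short proofs. Part (b) is due to Freeman and Haider \cite{FH}, and part (c) restates the criterion of \cite{PKLDH,HEB}.

\begin{lemma}\label{lem:basic}
Every layer has the following properties.
\begin{enumerate}[(a)]
\item $M(x)\succeq\cL^2I$ for all $x$, and $A^TA\preceq2\,\cU^2I$. In particular, $\sum_i\|a_i\|^2\le2n\,\cU^2$.
\item $\cL^2\ge\frac14\min_x\lambda_{\min}(M(x))$.
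\item $F_J$ is injective if and only if $J\cap I(h)$ is a cover for every $h\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At generic points, \eqref{eq:local} gives $\cL^2I\preceq M(x)\preceq\cU^2I$. For arbitrary $x$, every sufficiently close generic $x'$ satisfies $M(x')\preceq M(x)$. If $I(z)=[m]$ and $T$ is large, then $\pm Tz$ are generic and $A^TA=M(Tz)+M(-Tz)$.

(b) If $s+t\ge0$, then $|\sigma(s)-\sigma(t)|\ge|s-t|/2$. Apply this to the neurons active at $(x+y)/2$.

(c) If no neuron of $J\cap I(h)$ is active at $x$, then $F_J(x+th)=F_J(x)$ for small $t$. Conversely, if all these sets are covers, then the finitely many matrices $M(x)$ of the layer $F_J$ are positive definite, and (b) applies.
\end{proof}

The upper bound comes from keeping each neuron with a probability determined by its norm.

\begin{theorem}\label{thm:random}
Let $F$ be injective and $t>0$. Let $S$ contain each $i\in[m]$ independently with probability $1-\exp(-2t\|a_i\|^2/\cL^2)$. Then
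\[
\mathbb{E}|S|\le4tn\beta_{A,b}^2
\qquad\text{and}\qquad
\PP(F_S\text{ is not injective})\le16^ne^{-t/2}.
\]
\end{theorem}

The lower bound uses two constructions, one for $\beta$ near $\sqrt2$ and one for large $\beta$.

\begin{theorem}\label{thm:near}
For $n\ge2$ and $\delta>0$, there is a layer on $\R^n$ with $\beta_{A,0}\le\sqrt2+\delta$ whose injective sublayers all have at least $n^2/4$ neurons.
\end{theorem}

\begin{theorem}\label{thm:large}
Let $d\ge1$ be an integer, $\kappa_d:=2^d/(d+1)$, and $n\ge4(d+1)$. There is a layer on $\R^n$ with $\beta_{A,0}^2\le200\kappa_d$ whose injective sublayers all have at least $n^2\kappa_d/16$ neurons.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:random} with $t=8n$. Injectivity fails with probability at most $(16e^{-4})^n<1/3$. Since $\mathbb{E}|S|\le32n^2\beta^2$, Markov's inequality gives $\PP(|S|>48n^2\beta^2)\le2/3$. This proves the upper bound.

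If $2<\beta^2<200$, the lower bound follows from Theorem \ref{thm:near}. Otherwise, let $d\ge1$ be the largest integer with $200\kappa_d\le\beta^2$. Since $\kappa_{d+1}\le2\kappa_d$, we have $\kappa_d>\beta^2/400$. Moreover,
\[
2^{4(d+1)/5}\le\frac{100\cdot2^{d+1}}{d+1}=200\kappa_d\le\beta^2\le2^{n/5},
\]
so $n\ge4(d+1)$. Theorem \ref{thm:large} now gives $N(n,\beta)\ge n^2\beta^2/6400$.
\end{proof}

\section{Proof of Theorem \ref{thm:random}}\label{sec:random}

\subsection{Witnesses of Non-Injectivity}
Choose $\eta_1,\dots,\eta_m>0$ with the following two properties.
\begin{enumerate}
\item[(P1)] If $J$ is not a cover, then $Q_J:=\{x : \ell_i(x)\le-\eta_i\text{ for all }i\in J\}$ is nonempty.
\item[(P2)] For every $x$, the rows $a_i$ with $\ell_i(x)=-\eta_i$ are linearly independent.
\end{enumerate}
Property (P1) holds whenever the $\eta_i$ are small enough. For (P2), fix a nontrivial relation $\sum c_ia_i=0$ for each dependent set of rows. If the corresponding equations $\ell_i(x)=-\eta_i$ have a common solution, then $\sum c_i(b_i+\eta_i)=0$. So it suffices to choose $(\eta_i)$ outside finitely many hyperplanes.

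Call $B\subseteq[m]$ a \emph{basis} if there is a point of the form
\[
x_B=-\sum_{i\in B}\lambda_ia_i,\quad\lambda_i>0,
\qquad\text{with}\qquad
\ell_i(x_B)=-\eta_i\quad(i\in B).
\]
The empty set is a basis, with $x_\emptyset=0$. Every $y\in Q_B$ satisfies $\ip{x_B}{y-x_B}\ge0$, so $x_B$ is the unique shortest vector in $Q_B$. By (P2), $|B|\le n$, and distinct bases have distinct points. Conversely, the Karush--Kuhn--Tucker conditions show that the shortest vector of any nonempty $Q_J$ equals $x_B$ for some basis $B\subseteq J$.

For a basis $B$, put
\[
V_B:=\{i\in[m] : \ell_i(x_B)>-\eta_i\}.
\]
This set is disjoint from $B$ and contains every neuron active at $x_B$. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:VB}
\sum_{i\in V_B}a_ia_i^T\succeq\cL^2I.
\end{equation}
For $S\subseteq[m]$, let $E_B(S)$ be the statement
\[
\text{there is }h\ne0\text{ with }B\subseteq I(h)\text{ and }S\cap V_B\cap I(h)=\emptyset.
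\]
We call $B$ a \emph{witness} for $S$ if $B\subseteq S$ and $E_B(S)$ holds.

\begin{lemma}\label{lem:witness}
If $F_S$ is not injective, then $S$ has a witness. Every $S\subseteq[m]$ has at most $\binom{2n}{n}$ witnesses.
\end{lemma}

\begin{proof}
If $F_S$ is not injective, then $J:=S\cap I(h)$ is not a cover for some $h\ne0$. By (P1), $Q_J$ is nonempty. Its shortest vector is $x_B$ for a basis $B\subseteq J$. Since $x_B\in Q_J$, we have $J\cap V_B=\emptyset$. Thus $B$ is a witness.

Now list the witnesses for $S$ as $B_1,\dots,B_r$, with $\|x_{B_1}\|\le\dots\le\|x_{B_r}\|$. Let $h_j$ be a vector certifying $E_{B_j}(S)$, and define
\[
P_k(h):=\prod_{i\in B_k}\ip{a_i}{h}.
\]
Then $P_j(h_j)\ne0$. If $j<k$, the point $x_{B_j}$ differs from $x_{B_k}$ and is no longer than it, so it lies outside $Q_{B_k}$. Hence some $i\in B_k\subseteq S$ belongs to $V_{B_j}$. For this index $\ip{a_i}{h_j}=0$, and so $P_k(h_j)=0$.

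The matrix $(P_k(h_j))$ is therefore triangular with nonzero diagonal, and $P_1,\dots,P_r$ are linearly independent. They lie in the space of polynomials of degree at most $n$ in $n$ variables, which has dimension $\binom{2n}{n}$.
\end{proof}

\subsection{Comparison of Two Samples}
\begin{proof}[Proof of Theorem \ref{thm:random}]
Put $r_i:=\|a_i\|^2/\cL^2$. By Lemma \ref{lem:basic}(a),
\[
\mathbb{E}|S|\le2t\sum_ir_i\le4tn\beta_{A,b}^2.
\]
Write $S=S'\cup S''$, where $S'$ and $S''$ are independent and each contains every $i$ independently with probability $1-e^{-tr_i}$. We claim that, for every basis $B$,
\begin{equation}\label{eq:span}
\PP\big(\text{the rows indexed by }S''\cap V_B\text{ do not span }\R^n\big)\le2^ne^{-t/2}.
\end{equation}

Assume this for the moment. The event $E_B(S)$ implies both $E_B(S')$ and the event in \eqref{eq:span}, and these two are independent. Also, $\PP(B\subseteq S)\le2^n\PP(B\subseteq S')$, because $|B|\le n$. Since $B\cap V_B=\emptyset$, the events $B\subseteq S$ and $E_B(S)$ are independent, and the same is true for $S'$. Consequently,
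\begin{align*}
\PP(B\text{ is a witness for }S)
&=\PP(B\subseteq S)\,\PP(E_B(S))\\
&\le4^ne^{-t/2}\,\PP(B\subseteq S')\,\PP(E_B(S'))\\
&=4^ne^{-t/2}\,\PP(B\text{ is a witness for }S').
\end{align*}
Summing over $B$ and using both parts of Lemma \ref{lem:witness}, we obtain
\[
\PP(F_S\text{ is not injective})\le4^ne^{-t/2}\binom{2n}{n}\le16^ne^{-t/2}.
\]

It remains to prove \eqref{eq:span}. Let the indices $i\in V_B$ arrive at independent exponential times with rates $r_i$. Those that have arrived by time $t$ are distributed as $S''\cap V_B$. Suppose that the rows seen so far span a proper subspace, and let $h$ be a unit vector orthogonal to it. No index of $V_B\cap I(h)$ has arrived yet, and any one of them would increase the rank. By \eqref{eq:VB}, their total rate is at least
\[
\cL^{-2}\sum_{i\in V_B}\ip{a_i}{h}^2\ge1.
\]
By memorylessness, the time $\tau$ at which the rank reaches $n$ is stochastically dominated by a sum of $n$ independent exponential variables of rate one. Hence $\mathbb{E}e^{\tau/2}\le2^n$, and Markov's inequality gives \eqref{eq:span}.
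\end{proof}

\section{Proofs of Theorems \ref{thm:near} and \ref{thm:large}}\label{sec:lower}

\subsection{Condition Numbers Close to $\sqrt2$}
We replace half of the pairs $\pm x_j$ by large groups of almost parallel rows in general position. Each group acts almost like the pair it replaces, but its small subsets are not covers.

\begin{proof}[Proof of Theorem \ref{thm:near}]
Put $q:=\lfloor n/2\rfloor$ and $k:=n-q$, and write $x=(z,y)\in\R^k\times\R^q$. For an integer $K>q$ and a number $\eta>0$, take the neurons $\pm y_l$ for $l\in[q]$, together with
\[
\ell_{j,s}(x):=\frac{(-1)^s}{\sqrt K}\Big(z_j+\eta\sum_{l=1}^qy_ls^l\Big),
\qquad j\in[k],\ s\in[2K].
\]
For $h=(e_j,0)$, the set $I(h)$ is the $j$-th group $\{(j,s):s\in[2K]\}$. Any $q+1$ rows of this group are independent, by the Vandermonde determinant. By Lemma \ref{lem:basic}(c), an injective sublayer therefore has at least $k(q+2)\ge n^2/4$ neurons.

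We now bound the condition number. At a generic point, the expression in parentheses is a nonzero polynomial in $s$ of degree at most $q$. So in all but at most $q$ of the $K$ pairs $\{2r-1,2r\}$, exactly one neuron of the $j$-th group is active.

Let $x=(z,y)$ and $x'=(z',y')$ be generic. Let $\theta_{j,s}\in[0,1]$ be the fraction of the segment $[x,x']$ on which neuron $(j,s)$ is active. Then
\[
\sigma(\ell_{j,s}(x))-\sigma(\ell_{j,s}(x'))=\theta_{j,s}\,\ell_{j,s}(x-x'),
\qquad
\Big|\sum_s\theta_{j,s}-K\Big|\le q.
\]
The Cauchy--Schwarz inequality and $\theta_{j,s}^2\le\theta_{j,s}$ give
\[
\frac12\Big(1-\frac qK\Big)^2\le\frac1K\sum_s\theta_{j,s}^2\le1+\frac qK.
\]
Apply this to the terms in $z-z'$, and apply \eqref{eq:pair} to the neurons $\pm y_l$. The terms containing $\eta$ change $F(x)-F(x')$ by a vector of norm at most $C_{K,n}\eta\|x-x'\|$. Since generic points are dense,
\[
\cL\ge\frac{1-q/K}{\sqrt2}-C_{K,n}\eta,\qquad
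\cU\le\sqrt{1+q/K}+C_{K,n}\eta.
\]
Choose $K$ large and then $\eta$ small.
\end{proof}

\subsection{Large Condition Numbers}
It is convenient to separate the variables that switch a neuron on from the variables that it measures. A \emph{gated vector} is a pair $(c,w)$, where $c$ is a linear form on $\R^{n_1}$ and $w\in\R^{n_2}$ is nonzero. Its gate is \emph{open} at $u$ if $c(u)\ge0$.

\begin{lemma}\label{lem:gate}
Suppose that finitely many gated vectors $(c_i,w_i)$ satisfy
\begin{equation}\label{eq:gate}
\sum_{i:\ c_i(u)\ge0}w_iw_i^T\succeq I\quad\text{for all }u\in\R^{n_1},
\qquad
\sum_iw_iw_i^T\preceq\Lambda I.
\end{equation}
For small $\eta>0$, the layer on $\R^{n_1}\times\R^{n_2}$ with neurons $\pm u_l$ and $\eta c_i(u)\pm\ip{w_i}{z}$ has $\beta_{A,0}^2\le9\Lambda$.

Moreover, let $J$ be the set of indices $i$ from which an injective sublayer keeps at least one neuron. Then for all $u$ and all $h\ne0$, some $i\in J$ has $c_i(u)\ge0$ and $\ip{w_i}{h}\ne0$.
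\end{lemma}

\begin{proof}
At any point $(u,z)$, at least one of $\pm u_l$ is active for each $l$. At least one of the two neurons of each open gate is also active. Hence $M(u,z)\succeq(1-O(\eta))I$, uniformly in $(u,z)$. Lemma \ref{lem:basic}(b) gives $\cL^2\ge1/4-O(\eta)$. Since $\Lambda\ge1$, we have $\cU^2\le\lambda_{\max}(A^TA)\le2\Lambda+O(\eta)$. This proves the first assertion. The second is Lemma \ref{lem:basic}(c), applied to the direction $(0,h)$ and the point $(u,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Put $R:=\lfloor n/(4d+4)\rfloor$ and $q:=n-2R(d+1)$. Then $R\ge n/(8d+8)$ and $q\ge n/2$. Define
\[
g_r:=(-1)^r(1,r,\dots,r^{q-1})\in\R^q,\qquad r\in[6q].
\]
Any $q$ of these vectors are independent. For every $y\in\R^q$, at least $2q$ of them satisfy $\ip{g_r}{y}\ge0$. Indeed, if both members of a pair $\{2r-1,2r\}$ give negative values, then a fixed polynomial of degree less than $q$ changes sign between $2r-1$ and $2r$.

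The construction has $R$ blocks. Each block has its own gate variables $(t,\xi)\in\R\times\R^d$ and its own orthogonal summand $\R^{d+1}$ of $\R^{n_2}$, with basis $e_0,\dots,e_d$. All blocks share one further gate variable $y\in\R^q$. Thus $n_1+n_2=n$. For $s\in\{\pm1\}^d$, let $v_s:=(1,s)/\sqrt{d+1}$. Each block contains the following gated vectors:
\[
\begin{array}{llll}
\text{type}&\text{gate}&\text{vector}&\text{indices}\\[2pt]
\text{I}&-t&e_j&0\le j\le d,\\
\text{II}&t+\varsigma\xi_j&\sqrt{d+3}\,(e_j-\varsigma e_0)&j\in[d],\ \varsigma=\pm1,\\
\text{III}&\ip{s}{\xi}-dt+\ip{g_r}{y}\quad&(2q)^{-1/2}v_s&s\in\{\pm1\}^d,\ r\in[6q].
\end{array}
\]
It suffices to check \eqref{eq:gate} within one block.

\textbf{Step 1: The lower bound in \eqref{eq:gate}.}
If $t\le0$, the vectors of type I suffice. Let $t>0$, and choose $s$ with $s_j\xi_j=|\xi_j|$ for all $j$. Write $h\in\R^{d+1}$ as
\[
h=h_0(1,s)+(0,\rho),\qquad\rho_j:=h_j-s_jh_0.
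\]
The gates $t+s_j\xi_j$ are open. They contribute $(d+3)\|\rho\|^2$ to $\sum\ip{w_i}{h}^2$.

Suppose first that some gate $t-s_j\xi_j$ is also open. It contributes $(d+3)\rho_*^2$, where $\rho_*:=\rho_j+2s_jh_0$. Since $2h_0^2\le\rho_*^2+\rho_j^2$,
\[
\|h\|^2\le2(d+1)h_0^2+2\|\rho\|^2\le(d+3)(\rho_*^2+\|\rho\|^2).
\]
Otherwise $|\xi_j|>t$ for all $j$, so $\ip{s}{\xi}-dt>0$. At least $2q$ gates of type III with this $s$ are then open, and they contribute at least $\ip{v_s}{h}^2$. The distance from $h$ to the line $\R v_s$ is at most $\|\rho\|$, so
\[
\|h\|^2\le\ip{v_s}{h}^2+\|\rho\|^2.
\]
In both cases the open gates contribute at least $\|h\|^2$.

\textbf{Step 2: The upper bound in \eqref{eq:gate}.}
We have $\sum_sv_sv_s^T=\kappa_dI$. The three types therefore contribute at most $I$, $2d(d+3)I$ and $3\kappa_dI$. The ratio $(1+2d(d+3))/\kappa_d$ is largest at $d=3$, where it equals $18.5$. So we may take $\Lambda=22\kappa_d$, and Lemma \ref{lem:gate} gives $\beta_{A,0}^2\le200\kappa_d$.

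\textbf{Step 3: The size of an injective sublayer.}
Let $J$ be as in Lemma \ref{lem:gate}. Fix a block and a sign vector $s$, and suppose that $J$ contains at most $q$ of the corresponding gated vectors of type III. By independence, there is $y_0$ with $\ip{g_r}{y_0}=-2d$ for all of their indices $r$. For small $\delta>0$, set
\[
t=1,\qquad\xi=(1+\delta)s,\qquad y=\delta y_0,
\]
with arbitrary gate variables in the other blocks. Take $h=v_s$ in the chosen block.

The vectors of the other blocks are orthogonal to $h$, and so are those of type II with $\varsigma=s_j$. All other gates in $J$ are closed:
\begin{itemize}
\item type I gates have value $-1$;
\item type II gates with $\varsigma=-s_j$ have value $-\delta$;
\item type III gates with a sign vector other than $s$ have value at most $-2+O(\delta)$;
\item the retained type III gates with sign vector $s$ have value $-d\delta$.
\end{itemize}
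This contradicts Lemma \ref{lem:gate}. Hence
\[
|J|\ge R\,2^d(q+1)\ge\frac{n}{8(d+1)}\cdot2^d\cdot\frac n2=\frac{n^2\kappa_d}{16}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:infty}}\label{sec:infty}

\subsection{The Upper Bound}
Let $F$ be injective. For each tuple $C=(i_0,\dots,i_n)$ whose entries form a cover, with repetitions allowed, put
\[
P_C(h):=\prod_{k=0}^n\ip{a_{i_k}}{h}.
\]
For $h\ne0$, the set $I(h)$ is a cover, so the half-spaces $\{\ell_i<0\}$ with $i\in I(h)$ have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. Thus the polynomials $P_C$ have no common zero other than $0$.

These polynomials are homogeneous of degree $n+1$ in $n$ variables. Choose a basis of their span from among them. It has at most $\binom{2n}{n+1}$ members, and these also have no common zero other than $0$. Let $J$ consist of all entries of the corresponding tuples. For every $h\ne0$, the set $J\cap I(h)$ contains one of these covers. Hence $F_J$ is injective, and
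\[
|J|\le(n+1)\binom{2n}{n+1}=n\binom{2n}{n}.
\]

\subsection{The Lower Bound}
Put $d:=n-3$ and $|\alpha|:=\sum_j\alpha_j$. Let
\[
\mathcal A:=\{\alpha\in\mathbb Z_{\ge0}^d:|\alpha|\le d\},\qquad
\mathcal A_*:=\{\gamma\in\mathcal A:|\gamma|=d\}.
\]
Then $|\mathcal A_*|=\frac12\binom{2d}{d}$.

\textbf{Step 1: The construction.}
In $\R^{d+1}$, with basis $e_0,\dots,e_d$, start with
\[
u_{j,i}:=e_j-2^ie_0\quad(j\in[d],\ 0\le i\le d),\qquad
p_\gamma:=(1,2^{\gamma_1},\dots,2^{\gamma_d})\quad(\gamma\in\mathcal A_*).
\]
These vectors satisfy
\begin{equation}\label{eq:u}
\ip{u_{j,\gamma_j}}{p_\gamma}=0,\qquad
\ip{u_{j,i}}{p_\gamma}<0\quad\text{for }i>\gamma_j.
\end{equation}
Since $2^t-1>t\log2$ for $t\ne0$, every $\alpha\in\mathcal A\setminus\{\gamma\}$ also satisfies
\begin{equation}\label{eq:convex}
\sum_j2^{-\alpha_j}\ip{u_{j,\alpha_j}}{p_\gamma}
=\sum_j(2^{\gamma_j-\alpha_j}-1)>(|\gamma|-|\alpha|)\log2\ge0.
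\end{equation}

Perturb the $u_{j,i}$ so that any $d+1$ of them are independent. Redefine $p_\gamma$ by the equations in \eqref{eq:u}, keeping its zeroth coordinate equal to $1$. It depends continuously on the perturbation. So for a small perturbation \eqref{eq:u} still holds, and the leftmost sum in \eqref{eq:convex} is still positive.

For each $\alpha\in\mathcal A$, choose $d$ linearly independent probability vectors $\lambda^{\alpha,1},\dots,\lambda^{\alpha,d}\in\R^d$ with positive entries. Take them close to the probability vector proportional to $(2^{-\alpha_j})_j$. The vectors $v_{\alpha,l}:=\sum_j\lambda_j^{\alpha,l}u_{j,\alpha_j}$ then satisfy
\begin{equation}\label{eq:v}
\ip{v_{\gamma,l}}{p_\gamma}=0,\qquad
\ip{v_{\alpha,l}}{p_\gamma}>0\quad\text{for }\alpha\ne\gamma.
\end{equation}

Finally, choose distinct unit vectors $y_\alpha\in\R^2$ for $\alpha\in\mathcal A$. The layer on $\R^{d+1}\times\R^2$ has zero bias. Four of its rows are the signed coordinate vectors of the factor $\R^2$. For each $\alpha\in\mathcal A$, it also has the group of rows
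\[
(u_{j,\alpha_j},y_\alpha)\quad(j\in[d]),\qquad
-(v_{\alpha,l},y_\alpha)\quad(l\in[d]).
\]

\textbf{Step 2: The layer is injective.}
Let $h=(h',h'')\ne0$. If $h''\ne0$, then $I(h)$ contains two opposite coordinate rows, so it is a cover.

Suppose that $h''=0$. The vector $h'$ is orthogonal to at most $d$ of the $u_{j,i}$. Hence each $j$ has a least index $\alpha_j$ with $\ip{u_{j,\alpha_j}}{h'}\ne0$, and $|\alpha|\le d$. The vectors $\lambda^{\alpha,l}$ span $\R^d$, so $\ip{v_{\alpha,l}}{h'}\ne0$ for some $l$. The identity
\[
\sum_j\lambda_j^{\alpha,l}(u_{j,\alpha_j},y_\alpha)-(v_{\alpha,l},y_\alpha)=0
\]
is a nonnegative relation among rows of $I(h)$. Thus $I(h)$ is a cover.

\textbf{Step 3: An injective sublayer keeps at least $d+1$ rows of each group $\gamma\in\mathcal A_*$.}
Let $F_J$ be injective. Choose $h'\ne0$ orthogonal to the $d$ vectors $u_{j,i}$ with $i<\gamma_j$, and put $h=(h',0)$. The rows in $J\cap I(h)$ satisfy a nontrivial nonnegative relation.

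By \eqref{eq:u} and \eqref{eq:v}, every row in $I(h)$ has nonpositive inner product with $(p_\gamma,0)$. Only rows for which this inner product is zero can occur in the relation. The relation therefore has the form
\[
\sum_j\ \sum_{\alpha:\ \alpha_j=\gamma_j}\mu_{\alpha,j}\,(u_{j,\gamma_j},y_\alpha)
=\sum_l\nu_l\,(v_{\gamma,l},y_\gamma),\qquad\mu_{\alpha,j},\nu_l\ge0.
\]
Comparing the components in $\R^{d+1}$ gives
\begin{equation}\label{eq:mu}
\sum_\alpha\mu_{\alpha,j}=\sum_l\nu_l\lambda_j^{\gamma,l}\qquad(j\in[d]).
\end{equation}
Since the relation is nontrivial, some $\nu_l$ is positive, and we may assume that $\sum_l\nu_l=1$. Then every sum in \eqref{eq:mu} is positive, and $\sum_{\alpha,j}\mu_{\alpha,j}=1$.

The components in $\R^2$ now express $y_\gamma$ as a convex combination of the unit vectors $y_\alpha$. This forces $\mu_{\alpha,j}=0$ for $\alpha\ne\gamma$. So $\mu_{\gamma,j}>0$ for all $j$, and $J$ contains at least $d+1$ rows of group $\gamma$. Summing over $\gamma$,
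\[
|J|\ge\frac{d+1}{2}\binom{2d}{d}=\frac{n-2}{2}\binom{2n-6}{n-3}.
\]
Together with the upper bound and $\binom{2n}{n}\asymp4^n/\sqrt n$, this proves Theorem \ref{thm:infty}.\qed

\section{Proof of Theorem \ref{thm:metric}}\label{sec:metric}

\subsection{Auxiliary Results}
The first lemma combines the expectation bound \cite[Corollary 5.1]{CCK} with Bousquet's form of Talagrand's inequality \cite{Bousquet}. We write $Pg$ for $\int g\,dP$.

\begin{lemma}\label{lem:emp}
Let $P$ be a probability measure on a finite set, and let $P_k$ be the empirical measure of $k$ independent samples. Let $\mathcal G$ be a finite class of functions with $0\le g\le G$ and $Pg^2\le s^2\le PG^2$, where $s>0$. Let $K\ge e$ and $v\ge1$. Suppose that, for every probability measure $Q$ and $0<\delta\le1$, the class $\mathcal G$ has a $\delta\|G\|_{L_2(Q)}$-net in $L_2(Q)$ of size at most $(K/\delta)^v$. For $t>0$, put $D:=v\log(K\|G\|_{L_2(P)}/s)+t$. Then, with probability at least $1-e^{-t}$,
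\[
\max_{g\in\mathcal G}|P_kg-Pg|\lesssim s\sqrt{D/k}+\|G\|_\infty D/k.
\]
\end{lemma}

We also use Dudley's bound \cite[Theorem 8.3.18]{Vershynin}. It says that a class of indicator functions of VC dimension $d$ has a $\delta$-net of size at most $(2/\delta)^{Cd}$ in $L_2(Q)$, for every probability measure $Q$ and $0<\delta<1$.

\begin{lemma}[\cite{KMP}]\label{lem:KMP}
There are absolute constants $c,\delta_0>0$ such that, for all $d\ge4$ and $0<\delta<\delta_0$, some finite $X\subset\R^d$ has the following property. If $Y\subseteq X$ meets every half-space that contains at least $\delta|X|$ points of $X$, then $|Y|\ge c\,(d/\delta)\log(1/\delta)$.
\end{lemma}

\subsection{Proof of Part (a)}
Put $\Sigma:=\sum_i\|a_i\|^2$ and $p:=\cL^2/\Sigma$. Lemma \ref{lem:basic}(a) gives $1/(2n\beta^2)\le p\le1$. Let $P$ give mass $\pi_i:=\|a_i\|^2/\Sigma$ to $i$, and draw
\[
k:=\lceil C_1\epsilon^{-2}n^2\beta^2\log\beta\rceil
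\]
independent samples, where $C_1$ is a large absolute constant. If $i$ is drawn $k_i$ times, multiply neuron $i$ by $w_i:=\sqrt{k_i/(k\pi_i)}$. This defines a rescaled sublayer $\widetilde F$ with at most $k$ neurons.

Let $\mathcal W$ be the family of sets
\[
W(u,u'):=\{i:\ell_i(u)>0\text{ and }\ell_i(u')>0\},\qquad u,u'\in\R^n.
\]
They are cut from the points $(a_i,b_i)\in\R^{n+1}$ by intersections of two half-spaces, so $\mathcal W$ has VC dimension $O(n)$. For $W\in\mathcal W$, put
\[
M_W:=\sum_{i\in W}a_ia_i^T,\qquad
E_W:=\sum_{i\in W}(w_i^2-1)a_ia_i^T,\qquad
\|z\|_W^2:=z^TM_Wz+\cL^2\|z\|^2.
\]

\textbf{Step 1: One direction.}
Fix a unit vector $z$ and put $\phi(i):=\ip{a_i}{z}^2/\|a_i\|^2$. Then $0\le\phi\le1$ and $P\phi\le2\beta^2p$. Consider
\[
g_W:=\frac{\phi\,\mathbf 1_W}{P(\phi\,\mathbf 1_W)+p},\qquad
G:=\frac\phi p+\frac1{\sqrt p},\qquad s:=\frac1{\sqrt p}.
\]
We have $0\le g_W\le G\le2/p$, $Pg_W^2\le s^2$, and $s\le\|G\|_{L_2(P)}\le(1+\sqrt2\beta)s$.

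Each $g_W$ equals $c\,\mathbf 1_W\phi/p$ for some $c\in[0,1]$. Given $Q$, apply Dudley's bound to the probability measure proportional to $\phi^2Q$, and take a net for $c$. If $Q\phi^2=0$, a single function is already a net. This verifies the covering hypothesis of Lemma \ref{lem:emp} with an absolute $K$ and with $v\lesssim n$.

Take $t:=n\log(1+40\beta)+1$. Since $\beta\ge\sqrt2$, we have $D\lesssim n\log\beta$, and hence $D/(pk)\lesssim\epsilon^2/C_1$. Observe that $P_kg_W-Pg_W=z^TE_Wz/\|z\|_W^2$. For large $C_1$, Lemma \ref{lem:emp} shows that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:onez}
|z^TE_Wz|\le\tfrac\epsilon4\|z\|_W^2\qquad\text{for all }W\in\mathcal W.
\end{equation}

\textbf{Step 2: All directions.}
The unit sphere has a $1/(20\beta)$-net with at most $(1+40\beta)^n$ points. With positive probability, \eqref{eq:onez} holds at all of them. Fix such a sample and a set $W$. Let $\rho$ be the maximum of $|z^TE_Wz|/\|z\|_W^2$, attained at a unit vector $z$, and let $z_0$ be a nearest point of the net.

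We have $\cL\|u\|\le\|u\|_W\le2\beta\cL\|u\|$ for every $u$, so $\|z-z_0\|_W\le0.1\|z\|_W$. Since $E_W$ is symmetric, $|u^TE_Wu'|\le\rho\|u\|_W\|u'\|_W$ for all $u,u'$. The identity
\[
z^TE_Wz=z_0^TE_Wz_0+(z-z_0)^TE_W(z+z_0)
\]
now gives $\rho\le1.21\,\epsilon/4+0.21\rho$. Therefore $\rho\le\epsilon/2$.

\textbf{Step 3: All pairs of inputs.}
Put $z:=x-y$ and $x_\tau:=y+\tau z$. Then
\[
\sigma(\ell_i(x))-\sigma(\ell_i(y))=\ip{a_i}{z}\int_0^1\mathbf 1_{\{\ell_i(x_\tau)>0\}}\,d\tau.
\]
Squaring and summing yields
\[
\|F(x)-F(y)\|^2=\int_0^1\!\!\int_0^1z^TM_{W(x_\tau,x_{\tau'})}z\,d\tau\,d\tau'.
\]
The same formula holds for $\widetilde F$, with $M_W+E_W$ in place of $M_W$. By Step 2, the left side of \eqref{eq:metric} is at most
\[
\tfrac\epsilon2\big(\|F(x)-F(y)\|^2+\cL^2\|x-y\|^2\big)\le\epsilon\,\|F(x)-F(y)\|^2.
\]
This proves part (a).

\subsection{Proof of Part (b)}
A rescaled sublayer of an injective layer that satisfies \eqref{eq:metric} is injective. So Theorem \ref{thm:near} settles the case in which $\beta$ is below a large absolute constant.

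For larger $\beta$, put $q:=\lfloor n/2\rfloor$, $\Lambda:=\beta^2/4$ and $\delta:=3/\Lambda$. Take $X\subset\R^{q-1}$ from Lemma \ref{lem:KMP}. On $\R^{n-q}\times\R^q$, consider the neurons $\pm z_j$, $\pm y_l$, and
\[
\sqrt{\Lambda/|X|}\,\big(z_j+\eta\ip{(1,\xi)}{y}\big),\qquad j\in[n-q],\ \xi\in X.
\]
By \eqref{eq:pair}, $\cL^2\ge1/2$ and $\cU^2\le1+\Lambda+O(\eta)$. Hence $\beta_{A,0}\le\beta$ for small $\eta>0$.

Let $\widetilde F$ satisfy \eqref{eq:metric} with $\epsilon=1/2$. Fix $j$, and compare the inputs $(0,y)$ and $(\tau e_j,y)$ for small $\tau>0$. For $y=(-1,0,\dots,0)$, only the neuron $\sigma(z_j)$ changes. Its squared scaling factor in $\widetilde F$ is therefore at most $3/2$.

Let $Y_j$ be the set of $\xi\in X$ for which $\widetilde F$ keeps neuron $(j,\xi)$. Suppose that $Y_j$ misses a half-space containing at least $\delta|X|$ points of $X$. Choose $y$ so that $\ip{(1,\xi)}{y}$ is positive at these points and negative at the other points of $X$. The squared output distance is then at least $(1+\Lambda\delta)\tau^2=4\tau^2$ for $F$, but at most $\frac32\tau^2$ for $\widetilde F$. This contradicts \eqref{eq:metric}.

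Lemma \ref{lem:KMP} now gives $|Y_j|\gtrsim n\beta^2\log\beta$. Summing over the $n-q\ge n/2$ values of $j$ completes the proof.\qed

\end{document}
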